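# One Pass Is Enough: Sample-Optimal Robust Mean Estimation in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust mean estimation asks for the mean of a distribution on $\mathbb R^d$ when an $\epsilon$-fraction of the data is corrupted. The known one-pass estimator with near-linear memory uses about $d$ times more samples than estimators that store the data, and it was left open whether this loss is necessary. We show that it is not. One pass and $\tilde O(d)$ bits give error $O(\sqrt\epsilon)$ from $\tilde O(d/\epsilon)$ samples under bounded covariance. For isotropic sub-Gaussian data they give error $O(\epsilon\sqrt{\log(1/\epsilon)})$ from $\tilde O(d/\epsilon^2)$ samples. Samples and memory are both optimal up to logarithms. The guarantee also holds against an adversary who sees the clean data, provided the stream is shuffled afterwards. We then show that limited memory does have a price in the failure probability $\tau$. With near-linear memory the optimal sample size scales as the product $d\log(1/\tau)$, whereas with unlimited memory it scales as the sum $d+\log(1/\tau)$.

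## 1 Introduction

Mean estimation is the basic subroutine of learning from corrupted data. The learner receives $n$ points, most of which come from a distribution with mean $\mu\in\mathbb R^d$, and must output $\hat\mu$ with
$$\Pr\big(\|\hat\mu-\mu\|\le\gamma\big)\ge1-\tau .$$
Efficient algorithms achieve an error $\gamma$ that depends only on the corruption rate $\epsilon$, using $\tilde O(d/\gamma^2)$ samples. This is optimal up to logarithms even without corruption. However, these algorithms revisit the data, so they store at least $d^2$ numbers. This is prohibitive when, for example, the points are gradients of a large model.

Diakonikolas, Kane, Pensia and Pittas (2022), henceforth DKPP, gave the first one-pass estimator with $\tilde O(d)$ memory. Its sample size is quadratic in $d$. One could thus have optimal samples or optimal memory, and DKPP asked for the true trade-off between the two.

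In this paper, we show that at constant confidence there is no trade-off, up to logarithms. We cut the stream into groups and multiply the second-moment matrices of consecutive groups. The main step is to prove that a filter built from this product makes progress as soon as the groups agree to relative error $1/O(\log(d/\epsilon))$ in operator norm. Groups of near-linear size agree that well.

We also determine how the sample size depends on $\tau$ when memory is near-linear. The lower bound rests on a property of random groupings. If $W$ points are split at random into two groups, a memory state holds, on average, only about a $1/W$ share of its information on the difference between the group means.

**Table 1: Sample sizes for robust mean estimation.**

| Result | Bounded covariance | Sub-Gaussian | Memory | Passes | Adversary |
|---|---|---|---|---|---|
| Batch filters | $d/\epsilon$ | $d/\epsilon^2$ | $nd$ | – | adaptive |
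| DKPP, multi-pass | $d/\epsilon$ | $d/\epsilon^2$ | $d$ | polylog | adaptive |
| DKPP, Theorem 1.3 | $d^2/\epsilon$ | $d^2/\epsilon^2$ | $d$ | 1 | oblivious |
| **Theorem 1** | $d/\epsilon$ | $d/\epsilon^2$ | $d$ | 1 | adaptive, random order |
| **Corollary 1** | $dk/\epsilon$ | $dk/\epsilon^2$ | $d$ | 1 | oblivious |
| **Theorem 2** (lower bound) | $d^2k/(M\epsilon)$ | $d^2k/(M\epsilon^2)$ | $M\ge d$ | 1 | oblivious |

*The errors in the two settings are $O(\sqrt\epsilon)$ and $O(\epsilon\sqrt{\log(1/\epsilon)})$. The first four rows have constant $\tau$, and $k=\log(1/\tau)$. Other logarithms are omitted.*

**Main Contributions.**

- We give a one-pass estimator with near-optimal sample size and memory, and near-linear time per point. It uses a factor $\tilde\Theta(d)$ fewer samples than the estimator of DKPP and tolerates a stronger adversary.
- We reduce the one-pass sample size of robust regression from $\tilde O(d^2/\epsilon)$ to $\tilde O(d/\epsilon)$, and that of robust covariance estimation from $\tilde O(d^4/\epsilon^2)$ to $\tilde O(d^2/\epsilon^2)$.
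- We prove a lower bound for every memory size $M\ge d$. For near-linear memory it matches our upper bound at every confidence level, up to logarithms.

## 2 Related Works

Efficient high-dimensional robust estimation began with Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). Filters with polylogarithmically many rounds are due to Dong, Hopkins and Li (2019) and Diakonikolas, Kane, Kongsgaard, Li and Tian (2022). The latter work uses the trace of a matrix power as its potential. Our algorithm follows the design of DKPP, including the use of fresh data for each matrix factor, random sketches, and implicitly stored soft weights. What is new is the analysis of the product of factors, the treatment of random-order streams, and the lower bound.

Without memory limits, additive dependence on $d$ and $\log(1/\tau)$ is achieved by Lugosi and Mendelson (2021) and Diakonikolas, Kane and Pensia (2020). Tsai et al. (2022) and Das et al. (2024) study streams with heavy tails but no corruption.

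Memory lower bounds for statistical problems include Raz (2017) and Garg et al. (2026). Step-by-step accounting of the information in a memory state appears in Braverman, Garg and Woodruff (2020). The preprint *Memory-Sample Tradeoffs in High-Dimensional Statistics* (arXiv:2612.42591) derives superlinear memory bounds for robust mean estimation from instances that match several Gaussian moments. Matching two moments already limits the shift of the mean to the error levels of Table 1 (DKPP, Lemma 2.11), so such instances concern finer accuracy than ours.

## 3 Streaming Setup

Let $\mathcal D$ be the clean distribution. We use two models.

- **Random order.** Clean points are drawn i.i.d. from $\mathcal D$. An adversary inspects them and replaces at most $\epsilon n$. The result is presented in uniformly random order.
- **Oblivious.** The points are i.i.d. from a distribution that is close to $\mathcal D$ in total variation. This is the model of DKPP.

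An algorithm has $M$ bits of memory if its state between consecutive points takes at most $2^M$ values. Our lower bound allows arbitrary time-dependent updates and a free random tape. Our algorithm stores all the random bits that it reuses.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the operator, Frobenius and Schatten-$q$ norms. We write $\mathrm{av}_S$ for the average over a set $S$ of stream positions.

The algorithm is given $\epsilon$ and the parameters $\delta,r_0$ of Assumption 1 below. Put
$$\lambda=\frac{\delta^2}{\epsilon},\qquad n_*=\frac d{\delta^2}+\frac d\epsilon=\frac{d(1+\lambda)}{\epsilon\lambda},\qquad L=\log\frac{dr_0}{\epsilon},\qquad \ell=\Big\lceil\log_2\frac{9d}\epsilon\Big\rceil .$$
It runs at most $J=\max\{1,\lceil\log_2(r_0/\delta)\rceil\}$ stages of $R=2\ell(\ell+1)$ rounds each. The stream is cut into consecutive *groups* of $m$ points, and at most $H=J(R(\ell+1)+1)$ groups are read. For a large absolute constant $C_0$, we set
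$$m=\lceil C_0Hn_*\rceil,\qquad n=2Hm,\qquad s=\lceil C_0\log(nd)\rceil .$$
Given a center $c$, a level $\Lambda$ and weights $w:\mathbb R^d\to[0,1]$, write $y=x-c$ and
$$A_S(w)=\mathrm{av}_S[w\,yy^\top],\qquad B_S(w)=A_S(w)-(1-70\Lambda)I .$$

> **Algorithm 1: Grouped filter**
>
> Set $c\leftarrow0$ and $r\leftarrow r_0$. While $r\ge14000\,\delta$, run the following stage.
>
> 1. Set $\Lambda\leftarrow\lambda+r^2$, $\rho\leftarrow3\sqrt{d\Lambda/\epsilon}$ and $w(x)\leftarrow\mathbf 1\{\|y\|\le\rho\}$.
> 2. Repeat for $R$ rounds:
>    - Draw $U\in\{\pm1\}^{s\times d}$ uniformly.
>    - For each of the next $\ell$ groups $G$, set $U\leftarrow UB_G(w)$.
>    - Define $\varphi(x)=\big(\|Uy\|^2/\|U\|_F^2-6\Lambda/\epsilon\big)_+$, with $\varphi=0$ if $U=0$.
>    - On the next group $G$ (the *test group*), compute $F_G(\beta)=\mathrm{av}_G[w\varphi e^{-\beta\varphi}]$ for all $\beta\in\{0\}\cup\{2^j/\rho^2:0\le j\le\ell\}$.
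>    - Take the smallest such $\beta$ with $F_G(\beta)\le100\Lambda$, and set $w\leftarrow we^{-\beta\varphi}$.
> 3. On the next group $G$, set $c\leftarrow c+\mathrm{av}_G[wy]$. Set $r\leftarrow r/2$.
>
> After the last stage, return $\hat\mu=c$.

The largest grid value of $\beta$ is at least $1/\Lambda$, so it always passes the test. The function $w$ is stored as the list of pairs $(U,\beta)$ of the current stage. The product $UB_G(w)$ is accumulated from the terms $w(x)(Uy)y^\top$, so no $d\times d$ matrix is formed.

## 4 Analysis of the Grouped Filter

### 4.1 Assumptions

We use the standard stability condition (DKPP, Definition 2.8).

**Assumption 1.** We have $\|\mu\|\le r_0$ with $r_0\ge1$, and $\mathcal D$ is $(\epsilon,\delta)$-stable for some $\delta\ge\epsilon$. That is, every $w:\mathbb R^d\to[0,1]$ with $\mathbb E_{\mathcal D}w\ge1-\epsilon$ satisfies
$$\Big\|\frac{\mathbb E[w(X)(X-\mu)]}{\mathbb Ew}\Big\|\le\delta,\qquad\Big\|\frac{\mathbb E[w(X)(X-\mu)(X-\mu)^\top]}{\mathbb Ew}-I\Big\|\le\frac{\delta^2}\epsilon .$$

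Distributions with covariance at most $I$ satisfy this with $\delta=\Theta(\sqrt\epsilon)$. Sub-Gaussian distributions with covariance $I$ satisfy it with $\delta=\Theta(\epsilon\sqrt{\log(1/\epsilon)})$.

### 4.2 Sample and Memory Bounds

**Technical Challenge.** A batch filter scores a point by $\|B^\ell y\|^2$, where $B$ is computed from the whole data set. A stream supplies only a product $Q$ of $\ell$ different estimates of $B$. Since $\|y\|$ can be of order $\sqrt d$, matching the two scores point by point calls for estimates with relative error about $d^{-1/2}$, and hence about $d^2$ samples. We make no pointwise comparison. We show that $Q$ is close to $B^\ell$ in Frobenius norm, and that this alone drives the potential down.

**Lemma 1.** *Let $B\succeq0$, $\ell\ge\log_2d$, and $\|B_i-B\|\le\frac3{100\ell}\|B\|$ for $1\le i\le\ell$. Then $Q=B_1\cdots B_\ell$ satisfies $\|Q-B^\ell\|_F\le\frac1{16}\|B^\ell\|_F$.*

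**Lemma 2.** *In the setting of Lemma 1, let $0\preceq B'\preceq B$ and $\mathrm{tr}(QB'Q^\top)\le2000\Lambda\|Q\|_F^2$. Then, with $q=2\ell+1$,*
$$\mathrm{tr}\,B'^q\le\max\{\tfrac1{32}\mathrm{tr}\,B^q,\ (10^6\Lambda)^q\}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\epsilon$ is below an absolute constant. On a random-order stream of length $n=2Hm=O(n_*L^8)$, Algorithm 1 achieves $\|\hat\mu-\mu\|=O(\delta)$ with probability at least $0.995$. It uses $O(dL^5)$ bits of memory and $O(dL^3)$ arithmetic operations per point.*

**Remark 1.** For both classes in Section 4.1, $n_*=O(d/\delta^2)$. Uncorrupted Gaussians already need $\Omega(d/\delta^2)$ samples, and writing down the answer needs $\Omega(d)$ bits. Theorem 1 meets both limits at once, up to logarithms. We have not optimized the constants or the powers of $L$.

**Corollary 1 (Any confidence level).** *Under the assumptions of Theorem 1, let the stream be i.i.d. from a distribution within total variation $\epsilon/2$ of $\mathcal D$, and let $\tau\le1/4$. Error $O(\delta)$ is achievable with probability $1-\tau$ in one pass, using $O(n_*L^{10}\log(1/\tau))$ samples and $O(d(L^5+\log\log(1/\tau)))$ bits.*

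**Corollary 2 (Regression and covariance).** *In the oblivious model with corruption rate $\epsilon$ below an absolute constant, the following are achievable in one pass with probability $0.9$.*

*(a) Let $X\sim N(0,I)$ and $Y=\langle X,\theta\rangle+Z$, with independent $Z\sim N(0,1)$ and $\|\theta\|\le r_0$. Then $\tilde O(d/\epsilon)$ samples and $\tilde O(d)$ stored numbers give $\|\hat\theta-\theta\|=O(\sqrt\epsilon)$.*

*(b) Let $X\sim N(0,\Sigma)$ with $I/\kappa\preceq\Sigma\preceq I$. Then $\tilde O(d^2/\epsilon^2)$ samples and $\tilde O(d^2)$ stored numbers give $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F=O(\epsilon\log(1/\epsilon))$.*

**Remark 2.** Here $\tilde O$ also hides logarithms of $r_0$ and $\kappa$. Theorems 1.5 and 1.4 of DKPP reach the same errors with $\tilde O(d^2/\epsilon)$ and $\tilde O(d^4/\epsilon^2)$ samples, respectively.

## 5 Estimation with High Confidence

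Corollary 1 multiplies the sample size by $\log(1/\tau)$. We now show that near-linear memory forces this.

In the hard instance, a random coefficient $a_t$ assigns point $t$ to the inlier group or the outlier group, and the point has mean $a_tz$. The coefficients have mean zero, so the two groups cancel on average. The first lemma limits what a memory state can know about the contrast between the groups. Mutual information $\mathrm I$ is measured in nats and computed with $a$ fixed.

**Lemma 3.** *Let $X_1,\dots,X_W$ be i.i.d. $N(0,I_d)$, and let $\mathsf S$ be a function of them with at most $2^M$ values. Let $a\in\mathbb R^W$ be independent of them and finitely supported, with $\mathbb E\,aa^\top\preceq vI$. Then*
$$\mathbb E_a\Big[\|a\|^2\ \mathrm I\Big(\mathsf S;\sum_ta_tX_t\Big)\Big]\le vM .$$

Now run a deterministic $M$-bit algorithm for $W$ steps from a fixed state. Let $p_0$ be the law of its last state on i.i.d. $N(0,I)$ inputs. Let $p_{z,a}$ be that law when the inputs are independent and input $t$ is $N(a_tz,(1-a_t^2)I)$.

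**Lemma 4.** *Let $z\sim N(0,I_d)$. Independently, let $a_1,\dots,a_W$ be i.i.d. and finitely supported in $(-1,1)$, with mean zero and variance $v\le1/(4W)$. Then*
$$\mathbb E_{z,a}\big[\mathbf 1\{\|a\|^2\le\tfrac12\}\,\mathrm{KL}(p_0\|p_{z,a})\big]\le12vM .$$

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $M\ge d$, $\epsilon\le1/2$ and $\tau\le1/32$. Suppose a one-pass algorithm with $M$ bits and $n$ samples has error at most $\gamma$ with probability $1-\tau$ on every i.i.d. stream from $(1-\epsilon)\mathcal D+\epsilon\mathcal O$. Here $\mathcal O$ is arbitrary and $\mathcal D$ ranges over one of the following classes.*

*(a) For the class of $N(\mu,I)$ with $\|\mu\|\le16\gamma$: if $\gamma\ge\epsilon$ and $d\ge C_1(\gamma/\epsilon)^2\log(1/\epsilon)$, then*
$$n\ge c_1\,\frac{\epsilon^2}{\gamma^4}\cdot\frac{d^2}M\log\frac1\tau .$$

*(b) For the class with covariance at most $I$ and $\|\mu\|\le1$: if $\epsilon\le\gamma^2\le1/2048$ and $d\ge C_1(\gamma^2/\epsilon)^3$, then*
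$$n\ge c_1\,\frac{\epsilon^2}{\gamma^6}\cdot\frac{d^2}M\log\frac1\tau .$$

**Remark 3.** Take $\gamma=K\epsilon\sqrt{\log(1/\epsilon)}$ in (a) and $\gamma=K\sqrt\epsilon$ in (b), for any large constant $K$. With Corollary 1, the sample complexity under near-linear memory is $\tilde\Theta(d\log(1/\tau)/\epsilon^2)$ and $\tilde\Theta(d\log(1/\tau)/\epsilon)$, respectively.

**Remark 4.** With unlimited memory, $O(d/\epsilon)$ samples give error $O(\sqrt\epsilon)$ with failure probability $e^{-d}$ (Lugosi and Mendelson, 2021). By (b), achieving this in one pass takes $\Omega(d^2)$ bits.

## 6 Conclusion

At constant confidence, one-pass robust mean estimation is possible with near-optimal sample size and near-optimal memory together. With near-linear memory, higher confidence multiplies the sample size by $\log(1/\tau)$, and this cannot be avoided. We do not prove a matching upper bound when $\tau$ is very small and $M$ is polynomially larger than $d$. That range remains open, as do the exact logarithmic factors.

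# Appendix

## A Inequalities Used in the Proofs

**(F1) Random grouping.** Split $Nm$ vectors uniformly at random into $N$ groups of size $m$. The expected squared distance from a group mean to the overall mean is at most $\frac{N-1}{Nm-1}\le\frac1m$ times the average squared deviation of the vectors. This is the finite-population variance formula, in the form of Wang et al. (2022, Lemma 1).

**(F2) Matrix Bernstein.** Let a population of vectors of norm at most $\rho$ have second-moment matrix $A$. Let $\hat A$ be that of a sample of size $m$, drawn with or without replacement. Then (Tropp, 2015; Gross and Nesme, 2010)
$$\Pr(\|\hat A-A\|>t)\le2d\exp\Big(-\frac{mt^2}{2\rho^2(\|A\|+t)}\Big).$$

**(F3) Sketching.** For uniform $Z\in\{\pm1\}^{s\times d}$ and fixed $u$, we have $\frac12\|u\|^2\le\|Zu\|^2/s\le2\|u\|^2$ except with probability $2e^{-\Omega(s)}$ (Achlioptas, 2003).

**(F4) Gaussian inequalities.** Let $\Gamma$ be a Gaussian law with covariance $\sigma^2I$. The log-Sobolev inequality (Gross, 1975) and the transport inequality (Talagrand, 1996) state that
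$$\mathrm{KL}(\nu\|\Gamma)\le\frac{\sigma^2}2\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\Gamma}\Big\|^2,\qquad \mathcal W_2^2(\nu,\Gamma)\le2\sigma^2\mathrm{KL}(\nu\|\Gamma).$$
The second bound also applies to the squared distance between the means.

**(F5) Geometric Brascamp–Lieb.** Let $\Gamma$ be standard Gaussian. If orthogonal projections $\Pi_j$ and weights $b_j\ge0$ satisfy $\sum_jb_j\Pi_j\preceq I$, then
$$\sum_jb_j\mathrm{KL}(\Pi_j\nu\|\Pi_j\Gamma)\le\mathrm{KL}(\nu\|\Gamma).$$
See Carlen and Cordero-Erausquin (2009) and Lehec (2013). The usual hypothesis $\sum_j b_j\Pi_j=I$ is reached by adding rank-one terms.

## B Proofs for the Upper Bounds

### B.1 Proofs of Lemmas 1 and 2

Let $\sigma=\|B\|_{2\ell}$. Then $\|B^\ell\|_F=\sigma^\ell$ and $\|B\|\le\sigma$. Since $d^{1/(2\ell)}\le2$, we have $\|B_i-B\|_{2\ell}\le0.06\,\sigma/\ell$.

Expand $Q=\prod_i(B+(B_i-B))$. Apply the Schatten–Hölder inequality $\|D_1\cdots D_\ell\|_F\le\prod_i\|D_i\|_{2\ell}$ to every term except $B^\ell$. This gives
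$$\|Q-B^\ell\|_F\le\sigma^\ell\big((1+0.06/\ell)^\ell-1\big)\le\sigma^\ell/16,$$
which proves Lemma 1.

For Lemma 2, let $(b_i,e_i)$ be the eigenpairs of $B'$. Jensen's inequality gives $e_i^\top B^{2\ell}e_i\ge(e_i^\top Be_i)^{2\ell}\ge b_i^{2\ell}$. Hence $\mathrm{tr}\,B'^q\le\mathrm{tr}(B^{2\ell}B')$, an inequality of Jambulapati, Li and Tian (2020). By Lemma 1,
$$\sqrt{\mathrm{tr}\,B'^q}\le\|B^\ell B'^{1/2}\|_F\le\|QB'^{1/2}\|_F+\|Q-B^\ell\|_F\sqrt\sigma\le\sigma^\ell\Big(\tfrac{17}{16}\sqrt{2000\Lambda}+\tfrac1{16}\sqrt\sigma\Big).$$
If $\sigma\ge10^6\Lambda$, the bracket is at most $\sqrt\sigma/8$. Also $\sigma^q\le d^{1/(2\ell)}\mathrm{tr}\,B^q\le2\,\mathrm{tr}\,B^q$, so $\mathrm{tr}\,B'^q\le\mathrm{tr}\,B^q/32$. Otherwise, $\mathrm{tr}\,B'^q\le\mathrm{tr}\,B^q\le\sigma^q\le(10^6\Lambda)^q$. ∎

Sections B.2–B.6 prove Theorem 1, for $\epsilon\le14000^{-2}$.

### B.2 Bounding the Moments of the Inliers

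This step adapts the standard proof that samples inherit stability (Diakonikolas, Kane and Pensia, 2020). Put $T=3\lambda/\epsilon$ and note that $\lambda\ge\epsilon$. If $0\le f\le1$ and $\mathbb Ef\le\epsilon$, stability with the weights $1$ and $1-f$ gives, for every unit vector $u$,
$$\mathbb E[f(X)\langle u,X-\mu\rangle^2]\le(1+\lambda)-(1-2\lambda)=3\lambda .\tag{1}$$
The events $\{\langle u,X-\mu\rangle^2>T\}$ and $\{\|X-\mu\|^2>dT\}$ therefore each have probability at most $\epsilon$. Otherwise, a multiple of the indicator with mean $\epsilon$ would violate (1), summed over a basis in the second case.

Let $Y=(X-\mu)\mathbf 1\{\|X-\mu\|^2\le dT\}$. By stability and (1),
$$\|\mathbb EY\|\le\delta,\qquad(1-2\lambda)I\preceq\mathbb EYY^\top\preceq(1+\lambda)I,\qquad\mathbb E(\langle u,Y\rangle^2-T)_+\le3\lambda .$$

Attach to each stream position the vector $Y$ of its *clean* point. These vectors are i.i.d., because the shuffle is independent of the clean points. Call a position an *inlier* if its point was not replaced and lies within $\sqrt{dT}$ of $\mu$. Call it an *outlier* otherwise. Except with probability $e^{-\epsilon n/3}$, there are at most $3\epsilon n$ outliers.

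A *suffix* is the set of positions left after $j$ groups, for $0\le j\le H$. It has at least $n/2$ positions, so its outlier fraction is at most $6\epsilon$. We claim that, with high probability, every suffix $S$ satisfies
$$\|\mathrm{av}_SY\|\le2\delta,\qquad\|\mathrm{av}_SYY^\top-I\|\le3\lambda,\qquad\sup_{\|u\|\le1}\mathrm{av}_S(\langle u,Y\rangle^2-T)_+\le5\lambda .\tag{2}$$

The first bound fails with probability at most $n_*/|S|$, by Chebyshev's inequality. By (F2), $\|\mathrm{av}_SYY^\top-\mathbb EYY^\top\|\le\lambda$ except with probability $2de^{-|S|/(12n_*)}$. This gives the second bound.

For the third, write $(t^2-T)_+=t^2-\min(t^2,T)$. The function $\min(t^2,T)$ is $2\sqrt T$-Lipschitz, so symmetrization and contraction give
$$\mathbb E\sup_{\|u\|\le1}(\mathbb E-\mathrm{av}_S)\min(\langle u,Y\rangle^2,T)\le4\sqrt{\frac{Td(1+\lambda)}{|S|}}\le7\lambda\sqrt{\frac{n_*}{|S|}} .$$
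The supremum is thus at most $\lambda$ except with probability $7\sqrt{n_*/|S|}$, and the third bound follows.

Since $|S|\ge C_0H^2n_*$, all the events of this section hold together with probability at least $0.999$.

### B.3 Bounding the Deviation Between Groups

Let $\eta=1/(100\ell)$. We require the following events throughout the run.

- **(E1)** Let a round start at suffix $S$, multiply over groups $G_1,\dots,G_\ell$, and end at suffix $S'$. Let $w$ be its starting weights. Then $\|B_G(w)-B_S(w)\|\le\eta\max\{\|B_S(w)\|,\Lambda\}$ for each $G\in\{G_1,\dots,G_\ell,S'\}$.
- **(E2)** If a test group $G$ is the first group of suffix $S$, then $|F_G(\beta)-F_S(\beta)|\le(F_S(\beta)+\Lambda)/2$ for all grid values $\beta$.
- **(E3)** If the group $G$ of step 3 is the first group of suffix $S$, then $\|\mathrm{av}_G[wy]-\mathrm{av}_S[wy]\|\le\sqrt{\mathrm{tr}A_S(w)/n_*}+\delta$.
- **(E4)** In each round, with $Q=B_{G_1}(w)\cdots B_{G_\ell}(w)$, every stream point satisfies $\|Qy\|^2/\|Q\|_F^2\le4\|Uy\|^2/\|U\|_F^2$, provided $Q\ne0$.

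To leave room for rounding, we prove (E1) and (E2) with half the tolerance, and (E3) without the term $\delta$.

Condition on the unshuffled data and on the run up to the suffix $S$. The functions being averaged are then fixed, and the points of $S$ are in uniformly random order. Since $\Lambda\ge\lambda$,
$$\frac{d(1+\Lambda)}{\epsilon\Lambda}\le n_* .\tag{3}$$

For (E1), put $b=\max\{\|B_S(w)\|,\Lambda\}$. Then $\|A_S(w)\|\le1+b$, and $\rho^2(1+b)/b^2\le9n_*$ by (3). Each $G$ is a uniform subset of $S$ of size at least $m$. By (F2) with $t=\eta b/2$, it fails with probability at most $2d\exp(-m\eta^2/(144n_*))$.

For (E2), the summands lie in $[0,\rho^2]$, so (F1) bounds the variance by $\rho^2F_S(\beta)/m$. By Chebyshev's inequality, each grid value fails with probability at most $4\rho^2/(m\Lambda)\le36n_*/m$.

For (E3), (F1) and Markov's inequality give failure probability at most $n_*/m$.

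For (E4), we have $U=ZQ$, where the initial sign matrix $Z$ is independent of $Q$, $c$ and the stream. Apply (F3) to the $n$ vectors $Qy$ and the $d$ columns of $Q$.

There are $O(H)$ events in total, and $m\ge C_0Hn_*$ with $H\ge J\ell^3$. For large $C_0$, all of them hold with probability at least $0.999$. From now on we assume the events of B.2 and B.3, and we consider a stage that starts with $\|c-\mu\|\le r$.

### B.4 Bounding the Weight Lost by the Inliers

Every inlier starts with weight one, because $\sqrt{dT}+r\le\rho$.

In a round with $U\neq0$, let $P=U^\top U/\|U\|_F^2$. For an inlier, $y^\top Py\le2Y^\top PY+2r^2$. Since $6\Lambda/\epsilon\ge2T+2r^2$, we get $\varphi\le2(Y^\top PY-T)_+$. The matrix $P$ is a convex combination of matrices $uu^\top$ with $\|u\|=1$. Convexity and (2) therefore give
$$\mathrm{av}_S[\mathbf 1_{\rm in}\varphi]\le10\Lambda\quad\text{for every suffix }S.\tag{4}$$
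This is also true when $U=0$.

Suppose a round selects $\beta>0$. Let $S$ be the suffix that begins with its test group, and let $\beta^-$ be the preceding grid value. Then $F_G(\beta^-)>100\Lambda$, so (E2) gives $F_S(\beta^-)\ge66\Lambda$. The average weight removed from $S$ is
$$\mathrm{av}_S[w(1-e^{-\beta\varphi})]=\int_0^\beta F_S(t)\,dt\ge\frac\beta3F_S(\beta^-)\ge22\beta\Lambda .$$
If $\beta^-=\beta/2$, the first inequality holds because $F_S$ is nonincreasing. If $\beta^-=0$, it holds because $F_S(t)\ge F_S(0)/e$ for $t\le1/\rho^2$.

By (4), inliers account for at most $10\beta\Lambda$ of this average. The outliers thus lose total weight at least $10\beta\Lambda|S|\ge5\beta\Lambda n$. Their total weight at the start of the stage is at most $3\epsilon n$. Hence the values of $\beta$ in the stage sum to at most $0.6\,\epsilon/\Lambda$.

Using (4) and $1-e^{-t}\le t$, the inliers of *any* suffix $S$ lose total weight at most $6\epsilon|S|$ during the stage. So, at all times, $g=w\mathbf 1_{\rm in}$ satisfies $\mathrm{av}_S(1-g)\le12\epsilon$.

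By (2), for unit $u$ we have $\mathrm{av}_S[(1-g)\langle u,Y\rangle^2]\le12\epsilon T+5\lambda=41\lambda$. Cauchy–Schwarz then gives $\|\mathrm{av}_S[(1-g)Y]\|\le23\delta$. Therefore
$$\|\mathrm{av}_S[gY]\|\le25\delta,\qquad(1-44\lambda)I\preceq\mathrm{av}_S[gYY^\top]\preceq(1+3\lambda)I .\tag{5}$$

On inliers, $y=Y+(\mu-c)$. The cross terms in $\mathrm{av}_S[g\,yy^\top]$ have norm at most $50\delta r\le25\Lambda$. Thus, for every suffix and at all times in the stage,
$$(1-69\Lambda)I\preceq\mathrm{av}_S[g\,yy^\top]\preceq(1+28\Lambda)I,\qquad\text{and hence}\qquad B_S(w)\succeq\Lambda I .\tag{6}$$

### B.5 Bounding the Potential

Consider a round that starts at $(S,w)$ and ends at $(S',w')$. Put $B=B_{S'}(w)$ and $B'=B_{S'}(w')$. By (6) and $w'\le w$, we have $0\preceq B'\preceq B$. By (E1) and (6),
$$\|B_{G_i}(w)-B\|\le3\eta\|B\|,\qquad\mathrm{tr}\,B^q\le(1+2\eta)^q\,\mathrm{tr}\,B_S(w)^q\le2\,\mathrm{tr}\,B_S(w)^q .$$
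So Lemma 1 applies, and in particular $Q\ne0$.

Let $S''$ be the suffix that begins with the test group. By (E2), the selected $\beta$ has $F_{S''}(\beta)\le201\Lambda$. Since $S'\subset S''$ and $|S''|\le2|S'|$, we get $\mathrm{av}_{S'}[w'\varphi]\le402\Lambda$.

Now bound the inliers by (6) and the outliers by (E4):
$$\frac{\mathrm{tr}(QB'Q^\top)}{\|Q\|_F^2}\le(1+28\Lambda)+4\Big(6\epsilon\cdot\frac{6\Lambda}\epsilon+402\Lambda\Big)-(1-70\Lambda)\le2000\Lambda .$$
By Lemma 2, the potential $\Psi=\mathrm{tr}\,B_S(w)^q$ is replaced in each round by at most $\max\{\Psi/2,(10^6\Lambda)^q\}$.

At the start of the stage, $\Psi\le d(\rho^2+70\Lambda)^q\le2^R(10^6\Lambda)^q$. After $R$ rounds, therefore,
$$\|B_S(w)\|\le10^6\Lambda .\tag{7}$$

### B.6 Obtaining the Final Result

Let $S$ be the suffix at step 3. We have
$$c+\mathrm{av}_S[wy]-\mu=\mathrm{av}_S[gY]-\mathrm{av}_S[1-g]\,(\mu-c)+\mathrm{av}_S[\mathbf 1_{\rm out}wy].$$
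The first two terms have norms at most $25\delta$ and $12\epsilon r$. By (6) and (7), $\mathrm{av}_S[\mathbf 1_{\rm out}w\,yy^\top]\preceq10^6\Lambda I$. Cauchy–Schwarz then bounds the third term by $\sqrt{6\cdot10^6\epsilon\Lambda}$.

By (3) and (7), $\mathrm{tr}A_S(w)/n_*\le10^6\epsilon\Lambda$. Adding the error in (E3), the new center is within
$$3500\sqrt{\epsilon\Lambda}\le3500(\delta+\sqrt\epsilon\,r)\le r/2$$
of $\mu$. By induction over the stages, $\|\hat\mu-\mu\|<14000\,\delta$.

It remains to count resources. We have $H=O(L^4)$, so $n=O(n_*L^8)$ and $s=O(L)$. The algorithm stores $O(R)=O(L^2)$ matrices of size $s\times d$ and applies each once per point. This takes $O(dL^3)$ operations.

For finite precision, use a grid of spacing $(dr_0/\epsilon)^{-C}$ with $C$ a large constant. Round the vectors $\sqrt w\,y$ and the scalar $1-70\Lambda$ used in $B_G$. Also round the summands of $F_G$, the summands of step 3, and the new center. Whenever a stage runs, $\epsilon\le\Lambda\le2r_0^2/\epsilon$, so these errors fit in the slack left in (E1)–(E3). The proof uses the group statistics only through (E1)–(E4), so it applies with $Q$ defined as the product of the rounded factors.

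Up to a common scale, which does not affect $\varphi$, each $U$ is then an integer matrix with entries of $O(\ell L)$ bits. The total memory is $O(dL^5)$ bits. ∎

### B.7 Proof of Corollary 1

Couple each point, independently, with a clean point so that the two differ with probability at most $\epsilon/2$. Except with probability $e^{-\epsilon n/6}$, at most $\epsilon n$ of $n$ pairs differ. Shuffling i.i.d. pairs does not change their law. By Theorem 1, a run on fresh data thus has error at most $\gamma_0=14000\,\delta$ with probability at least $0.99$.

Suppose that $\|c-\mu\|\le r$ and $r\ge10\gamma_0$. Make $O(\log(J/\tau))$ consecutive runs. By Hoeffding's inequality, at most a tenth of them fail, except with probability $\tau/J$.

Project each output onto the ball of radius $2r$ about $c$, and keep only the running sum. A successful output is unchanged, and a failed one ends within $3r$ of $\mu$. The average is therefore within $\gamma_0+0.3r\le0.4r$ of $\mu$, and within $r/2$ after rounding. Starting from $c=0$ and $r=r_0$, at most $J$ such phases give error below $10\gamma_0$. The running sum takes $O(d(L+\log\log(1/\tau)))$ bits. ∎

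### B.8 Proof of Corollary 2

We use the reductions of Prasad et al. (2020) and Cheng et al. (2019). Each call below applies Corollary 1 to fresh, transformed points, with $2\epsilon$ in place of $\epsilon$. Transforming the points does not increase total variation. There are logarithmically many calls, so a union bound costs only logarithmic factors.

(a) Let $\Delta=\theta-\theta_0$ with $\|\Delta\|\le r$. The vector $(Y-\langle X,\theta_0\rangle)X$ has mean $\Delta$ and covariance $(1+\|\Delta\|^2)I+\Delta\Delta^\top\preceq(1+2r^2)I$. After rescaling, one call estimates $\Delta$ to error $O(\sqrt\epsilon(1+r))$. This halves $r$ until $r=O(\sqrt\epsilon)$.

(b) Maintain $\Sigma\preceq\Sigma_0\preceq(1+\zeta)\Sigma$, starting from $\Sigma_0=I$ and $\zeta=\kappa$. Let $X'=\Sigma_0^{-1/2}X$, with covariance $A$. In the space of symmetric matrices, the covariance operator of $X'X'^\top/\sqrt2$ has eigenvalues in $[(1+\zeta)^{-2},1]$.

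One call therefore gives $\hat A$ with $\|\hat A-A\|_F\le e$, for a known $e=O(\sqrt\epsilon)$. Replacing $\Sigma_0$ by $\Sigma_0^{1/2}(\hat A+eI)\Sigma_0^{1/2}$ preserves the invariant, with $\zeta$ replaced by $2e(1+\zeta)$. After $O(\log(2\kappa))$ calls, $\zeta\le1$.

The centered marginals of $X'X'^\top/\sqrt2$ are Gaussian quadratic forms of variance at most one, so they are sub-exponential. Deleting mass $2\epsilon$ changes their mean by $O(\epsilon\log(1/\epsilon))$ and their second moment by $O(\epsilon\log^2(1/\epsilon))$. Stability thus holds with $\delta=O(\epsilon\log(1/\epsilon)+\sqrt{\epsilon\zeta})$, and we may now take $e=O(\delta)$.

After $O(\log(1/\epsilon))$ further calls, $\zeta$ and $e$ are $O(\epsilon\log(1/\epsilon))$. The output $\Sigma_0^{1/2}\hat A\Sigma_0^{1/2}$ of the last call has error at most $(1+\zeta)e$. ∎

## C Proofs for the Lower Bound

### C.1 Proof of Lemma 3

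For $a\ne0$, let $\Pi_a=(aa^\top/\|a\|^2)\otimes I_d$, and give it weight $\Pr(a)\|a\|^2/v$. The weighted sum of these projections is at most $I$. Apply (F5) to the law of $X=(X_1,\dots,X_W)$ given $\mathsf S$, and average over $\mathsf S$. This gives
$$\mathbb E_a[\|a\|^2\,\mathrm I(\mathsf S;\Pi_aX)]\le v\,\mathrm I(\mathsf S;X)\le vM .$$
Finally, $\Pi_aX$ and $\sum_ta_tX_t$ determine each other. ∎

### C.2 Proof of Lemma 4

Fix $a$ with $\|a\|^2\le1/2$. Feed the algorithm i.i.d. standard Gaussians $X_t$, and let $\mathsf S_t$ be its states. Write $\mathsf S=\mathsf S_W$, which has law $p_0$. Define
$$V_t=\sum_{j\le t}a_jX_j,\qquad v_t=\sum_{j\le t}a_j^2,\qquad\mathcal I_t=v_t\,\mathrm I(\mathsf S_t;V_t),\qquad z=V_W+\xi,$$
where $\xi\sim N(0,(1-v_W)I)$ is independent of the inputs. Then $z\sim N(0,I)$, and the law of $X_t$ given $z$ is $N(a_tz,(1-a_t^2)I)$. These are the marginals that define $p_{z,a}$, but here the inputs are dependent given $z$.

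Let $\Phi(z,\mathsf s)=\log(p_{z,a}(\mathsf s)/p_0(\mathsf s))$ for states with $p_0(\mathsf s)>0$.

**Step 1: Removing the dependence.** Fix $t$ and put $Y=z-a_tX_t$. Then $X_t$ is independent of $(Y,\mathsf S_{t-1})$. Also, $Y$ is $V_{t-1}$ plus a Gaussian vector that is independent of $(V_{t-1},\mathsf S_{t-1})$ and has covariance $hI$, where $h=1-v_t\ge1/2$.

Let $f_{\mathsf s}(y)=\Pr(\mathsf S_{t-1}=\mathsf s\mid Y=y)$. Relative to the law of $X_t$ given $z$, its law given $(z,\mathsf S_{t-1}=\mathsf s)$ has density proportional to $f_{\mathsf s}(z-a_tx)$. The log-Sobolev inequality gives
$$\mathrm I(X_t;\mathsf S_{t-1}\mid z)\le\frac{a_t^2}2\,\mathbb E\|\nabla\log f_{\mathsf S_{t-1}}(Y)\|^2 .$$
Differentiating the Gaussian convolution gives
$$\nabla\log f_{\mathsf s}(y)=\frac{\mathbb E[V_{t-1}\mid Y=y,\mathsf S_{t-1}=\mathsf s]-\mathbb E[V_{t-1}\mid Y=y]}h .$$

Given $Y$, the vector $V_{t-1}$ is an isotropic Gaussian with variance at most $v_{t-1}$. By the transport inequality, the numerator has mean square at most $2v_{t-1}\mathrm I(\mathsf S_{t-1};V_{t-1}\mid Y)$. This is at most $2\mathcal I_{t-1}$, because $\mathsf S_{t-1}\to V_{t-1}\to Y$ is a Markov chain. Hence
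$$\mathrm I(X_t;\mathsf S_{t-1}\mid z)\le4a_t^2\mathcal I_{t-1}.$$

Let $K_t$ be the expected KL divergence of the law of $\mathsf S_t$ given $z$, relative to the law of the $t$-th state under independent inputs with the same marginals. The chain rule and data processing give $K_t\le K_{t-1}+\mathrm I(X_t;\mathsf S_{t-1}\mid z)$, with $K_0=0$. Therefore
$$\mathbb E\,\Phi(z,\mathsf S)=\mathrm I(\mathsf S;z)-K_W\ge-4\sum_ta_t^2\mathcal I_{t-1}.\tag{8}$$

**Step 2: Making the direction independent of the state.** Given $\mathsf S$, couple $V=V_W$ optimally with $V'\sim N(0,v_WI)$, independently of $\xi$. By the transport inequality, $\mathbb E\|V-V'\|^2\le2\mathcal I_W$. Put
$$z'=V'+\xi,\qquad z''=2V-V'+\xi .$$
Then $z=(z'+z'')/2$, and $z'$ is standard Gaussian and independent of $\mathsf S$. So $-\mathbb E\,\Phi(z',\mathsf S)$ is the expected divergence that we must bound.

Let $\chi=\sum_ta_t^2/(1-a_t^2)\le1$. Expanding the Gaussian densities shows that $\Phi(z,\mathsf s)+\chi\|z\|^2/2$ is the logarithm of an integral of exponentials of linear functions of $z$. It is therefore convex. Since also $\Phi\le-\log p_0(\mathsf s)$, all expectations of $\Phi$ here are finite. Convexity gives
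$$2\Phi(z,\mathsf S)\le\Phi(z',\mathsf S)+\Phi(z'',\mathsf S)+\|V-V'\|^2.\tag{9}$$

We have $\mathbb Ee^{\Phi(z',\mathsf S)}=1$. The Donsker–Varadhan inequality and joint convexity of KL then give
$$\mathbb E\,\Phi(z'',\mathsf S)\le\mathrm{KL}\big(\mathrm{law}(z'',\mathsf S)\,\|\,\mathrm{law}(z',\mathsf S)\big)\le\frac{4\,\mathbb E\|V-V'\|^2}{2(1-v_W)}\le8\mathcal I_W.\tag{10}$$
Combining (8)–(10),
$$\mathbb E_z\mathrm{KL}(p_0\|p_{z,a})\le8\sum_ta_t^2\mathcal I_{t-1}+10\,\mathcal I_W .$$

**Step 3: Averaging over the grouping.** The right side is defined and nonnegative for every $a$, so we may drop the restriction $\|a\|^2\le1/2$ when averaging it. Lemma 3 gives $\mathbb E_a\mathcal I_t\le vM$ for every $t$. Moreover, $a_t$ is independent of $\mathcal I_{t-1}$. The average is thus at most $8Wv^2M+10vM\le12vM$. ∎

### C.3 Proof of Theorem 2

**Part (a).** We prove this part for all $\tau\le1/16$.

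Let $\alpha=4\gamma/\sqrt d$. Independently for each $t$, let $a_t=\alpha$ with probability $1-\epsilon$, and $a_t=-\alpha(1-\epsilon)/\epsilon$ otherwise. Then $\mathbb Ea_t=0$, and
$$v=\mathbb Ea_t^2=\frac{\alpha^2(1-\epsilon)}\epsilon\in\Big[\frac{8\gamma^2}{\epsilon d},\frac{16\gamma^2}{\epsilon d}\Big],\qquad a_t^2\le\frac v\epsilon\le\frac14 .$$
Given $z$, draw $X_t\sim N(a_tz,(1-a_t^2)I)$ and present $X_t/\sqrt{1-\alpha^2}$ to the algorithm. This is an admissible stream, with clean law $N(\mu_z,I)$ for $\mu_z=\alpha z/\sqrt{1-\alpha^2}$. If $\|z\|^2\le8d$, then $\|\mu_z\|\le16\gamma$.

Cut the stream into $N=\lceil n/W\rceil$ windows of length $W=\lfloor1/(4v)\rfloor$, padding the last window with ignored points. Call a window *regular* if its coefficients satisfy $\sum a_t^2\le1/2$. By the Chernoff bound and the assumption on $d$, a window is irregular with probability at most $e^{-\epsilon/(12v)}\le\epsilon$. Since $\epsilon\le vM$, all windows are regular with probability at least $e^{-2NvM}$.

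Let $\mathsf P_0$ be the joint law of the random tape and the final state when the $X_t$ are standard Gaussian. Let $\mathsf P_z$ be that law on the stream above, conditioned on all windows being regular.

Apply convexity of KL over the coefficients, and the chain rule over the tape and the states at window boundaries. Under $\mathsf P_0$, these states are independent of $z$ and the coefficients, so Lemma 4 applies to each window. Conditioning a window on regularity at most doubles its contribution. Hence, for $z\sim N(0,I)$,
$$\mathbb E_z\mathrm{KL}(\mathsf P_0\|\mathsf P_z)\le24NvM .$$

Let $E_z=\{\|\hat\mu-\mu_z\|>\gamma\}$. Outside $E_z$, the vector $z$ lies within $\sqrt d/4$ of a point determined by $\hat\mu$. Anderson's inequality and the Chernoff bound give $\mathbb E_z\mathsf P_0(E_z^c)\le\Pr(\chi_d^2\le d/16)\le0.16$.

Apply Markov's inequality three times. Since $\frac18+\frac18+0.32<1$, some $z$ satisfies
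$$\|z\|^2\le8d,\qquad\mathrm{KL}(\mathsf P_0\|\mathsf P_z)\le192NvM,\qquad\mathsf P_0(E_z)\ge\tfrac12 .$$
Data processing gives $\mathrm{KL}(\mathsf P_0\|\mathsf P_z)\ge\frac12\log(1/\mathsf P_z(E_z))-\log2$. So $\mathsf P_z(E_z)\ge\frac14e^{-384NvM}$. Removing the conditioning yields
$$\tau\ge\tfrac14e^{-386NvM}.$$

The algorithm also succeeds on uncorrupted Gaussians, so the classical Fano bound gives $n=\Omega(d/\gamma^2)$. Thus $vn=\Omega(1)$, and $N\le8vn+1=O(vn)$. We conclude that $\log(1/\tau)=O(nv^2M)$, which is the claim.

**Part (b).** Put $\pi=2048\gamma^2\le1$ and $\epsilon'=\epsilon/\pi$. Consider a stream from $(1-\epsilon')N(\mu,I)+\epsilon'\mathcal O$ with $\|\mu\|\le1$. Build a new stream as follows. At each step, with probability $\pi$, emit the next old point divided by $\sqrt{2\pi}$. Otherwise emit $0$.

The new stream has corruption rate $\epsilon$. Its clean law puts mass $\pi'=(\pi-\epsilon)/(1-\epsilon)\in[\pi/2,\pi]$ on the scaled Gaussian and the rest on $0$. Its second moment is $\frac{\pi'}{2\pi}(I+\mu\mu^\top)\preceq I$, so it belongs to the class in (b). Its mean is $b\mu$, where $b=\pi'/\sqrt{2\pi}\ge16\gamma$. Dividing the algorithm's output by $b$ therefore estimates $\mu$ to error $1/16$.

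With probability at least $1/2$, the first $n$ steps consume at most $2\pi n$ old points. Condition the random tape on this event, which at most doubles the failure probability. We obtain an $M$-bit algorithm for part (a) with parameters $(\epsilon',1/16,2\tau)$ and at most $2\pi n$ samples.

The assumption on $d$ in (b) implies the one in (a), once the constant in (b) is large enough. Hence $2\pi n=\Omega(\epsilon'^2d^2\log(1/\tau)/M)$. Substituting $\pi$ and $\epsilon'$ completes the proof. ∎
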